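# When One Size Fits All: Exactly Minimax and Instance-Optimal Sampler Combination

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A system that keeps several samplers of a table must decide how much to read from each. Existing methods explore, estimating the quality of each sampler while the query runs. We determine when exploration can be avoided. Suppose that samples can be drawn from the strata of $k$ column sets and that the stratum sizes are known. If the column sets form an acyclic schema, as single columns always do, every SUM query is *exactly* equivalent to estimating the bias of one coin. A mixture computed before any tuple is read is therefore minimax among all adaptive algorithms, for every budget and every loss. For nonnegative queries with relative error $\varepsilon$, exploration-free algorithms are also instance optimal. The best possible optimality ratio is $\Theta(1/\varepsilon)$ against sampling algorithms and $\Theta(k/\varepsilon)$ against algorithms with arbitrary index access. For every cyclic schema, no algorithm has a finite ratio. We also treat arbitrary samplers and GROUP BY queries, where exploration becomes necessary.

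## 1 INTRODUCTION

Approximate query processing and cardinality estimation rely on uniform, stratified and measure-biased samplers, each of which fails on some queries. Peng et al. [1] posed the problem of combining them, with the following query as a motivating example.

```
SELECT SUM(price * (1 - tax)) WHERE country = 'USA'
```

Samplers on `price`, `tax` and `country` are all plausible, and the best one depends on the unknown joint distribution of these columns. Their system, SamComb, searches for it with a bandit algorithm.

**Is exploration necessary?** The guarantee in [1] is asymptotic, and its benchmark is the best single sampler. One would like to compete with *every* algorithm that uses the same samplers, at the budget actually available. An algorithm that promises an error bound must also guard against large contributions that it has not yet seen. We show that the cost of doing so can be computed in advance, and that it determines an optimal allocation.

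**Reading the allocation off the query.** We bound the query from above by a sum of nonnegative functions, one for each column set, and sample in proportion to that sum. The cheapest such bound solves a linear program. When the schema is acyclic, the dual solution describes tuples that can be hidden inside *any* table without changing its statistics. The primal therefore gives an algorithm, and the dual gives a lower bound on every instance.

Our contributions are as follows.

1. For acyclic schemas, one fixed mixture reproduces the worst-case behavior of any adaptive algorithm, with no loss even in the constant (Theorem 1).
2. On every table, a fixed mixture is within a factor $O(1/\varepsilon)$ of the best sampling algorithm designed for that table (Theorem 2). A fixed schedule of mixtures is within $O(k/\varepsilon)$ of the best index algorithm (Theorem 3). Neither factor depends on the table size, the domains or the query.
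3. Both factors are optimal (Theorem 4). Instance-optimal algorithms exist if and only if the schema is acyclic (Theorem 5).
4. For arbitrary samplers with slightly uncertain normalizers, a fixed mixture is again instance optimal. For GROUP BY it is not, and we give an adaptive algorithm that is optimal up to logarithmic factors at constant $\varepsilon$ (Theorem 6).

Cost always means the number of tuples read. The lower bounds concern algorithms that learn about the table only through its samplers or indexes and their statistics.

Section 2 defines the problem. Sections 3 and 4 give the algorithms, Section 5 the limits, and Section 6 the extensions. Sections 7 and 8 discuss earlier work and conclude. The longer proofs are in the appendix.

## 2 PROBLEM FORMALIZATION

### 2.1 Samplers

Columns have finite domains of arbitrary size. A table $\mu$ assigns a multiplicity $\mu(a)\ge0$ to each tuple $a$, and we write $\mu(g)=\sum_a\mu(a)g(a)$. A query is a known function $t$ on tuples, and its answer is $Q=\mu(t)$. In SQL terms, $t(a)$ is the aggregated expression if $a$ passes the predicate, and zero otherwise. An opaque predicate is modeled by an extra Boolean column.

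**DEFINITION 1 (STRATUM SAMPLERS).** *A schema is a family of column sets $E_1,\dots,E_k$. A stratum $s=(E_i,v)$ consists of the tuples whose projection on $E_i$ is $v$, and is identified with its indicator function. Its count is $n_s=\mu(s)$. If $n_s>0$, its sampler returns $a$ with probability $\mu(a)s(a)/n_s$.*

The uniform, stratified and measure-biased samplers of [1] are all mixtures of single-column stratum samplers.

Algorithms know the counts. Let $\mathcal T$ be the set of tables with these counts. All of them are supported on the set $\Omega$ of tuples whose $k$ strata have positive counts. From now on we ignore empty strata.

A schema is *acyclic* if it can be ordered so that, for each $i>1$, the set $E_i\cap(E_1\cup\dots\cup E_{i-1})$ lies in one earlier $E_j$ [5]. Otherwise it is *cyclic*. Any family of single columns is acyclic, whereas $\{AB,BC,AC\}$ is cyclic.

### 2.2 Optimal Sampler Combination Problem

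We use two access models.

- *Sampling model.* The instance is any member of $\mathcal T$. Real multiplicities are allowed, which idealizes large tables. Each step draws from a stratum chosen adaptively.
- *Probe model.* The table consists of $N$ rows with identifiers $1,\dots,N$. Each stratum has a list of its rows, and the order of the lists is part of the instance. Each step reads the identifier and tuple at any chosen position of any list.

Whenever we discuss relative error, we assume $t\ge0$ and $0<\varepsilon\le1/2$. In the sampling model we then consider only tables with $Q>0$.

**DEFINITION 2 (INSTANCE OPTIMALITY).** *An estimate $\hat Q$ is accurate if $|\hat Q-Q|\le\varepsilon Q$. An algorithm is correct if it is accurate with probability at least $0.9$ on every instance with the given counts. Let $\mathrm{OPT}(I)$ be the infimum, over correct algorithms, of the expected cost on instance $I$. A correct algorithm has optimality ratio $R$ if its expected cost is at most $R\cdot\mathrm{OPT}(I)+A$ for all counts, queries and instances, where $R$ and $A$ depend only on the schema and $\varepsilon$.*

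The competitor may be designed with full knowledge of $I$, provided it remains correct elsewhere.

**PROBLEM 1.** *Find a minimax sampler combination, and determine the best optimality ratio.*

Our lower bounds use one observation. Suppose two instances have answers $Q$ and $Q'$, with $Q'\ge(1+5\varepsilon)Q$ and $Q'>0$. Since $(1-\varepsilon)(1+5\varepsilon)>1+\varepsilon$, no estimate is accurate for both. Hence, under any coupling of the two runs of a correct algorithm,

$$\Pr[\text{the runs differ}]\ge0.8. \tag{1}$$

## 3 SAMPLER COMBINATION BY DUALITY

The schema is acyclic throughout Sections 3 and 4.

### 3.1 Covers

Call $c=\sum_s c_s s$ an *additive function*. Its total $|c|=\sum_s c_sn_s$ equals $\mu(c)$ for every $\mu\in\mathcal T$. We call $c$ a *cover* of $t$ if all $c_s\ge0$ and $c\ge t$ on $\Omega$.

Nonnegative coefficients define a mixture: choose $s$ with probability $c_sn_s/|c|$ and draw from it. The mixture returns $a$ with probability $\mu(a)c(a)/|c|$. By linear programming duality,

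$$\min\{|c|: c\text{ covers }t\}=\max\{x(t): x\ge0\text{ on }\Omega,\ x(s)\le n_s\text{ for all }s\}. \tag{2}$$

The next lemma is a form of the classical consistency property of acyclic schemas [4, 22].

**LEMMA 1.** *If $x\ge0$ is supported on $\Omega$ and $x(s)\le n_s$ for all $s$, then $x+x'\in\mathcal T$ for some $x'\ge0$. If $x$ and the counts are integral, $x'$ can be chosen integral.*

PROOF. The residual counts $n_s-x(s)$ define a nonnegative marginal on each $E_i$, and these marginals agree on intersections. Suppose we have a table on $E_1\cup\dots\cup E_{i-1}$ with the first $i-1$ marginals. Its overlap with $E_i$ lies in one $E_j$, so it agrees there with the $i$th marginal. For each value of the overlap, pair off the two equal masses greedily. This extends the table to $E_i$ and preserves integrality. Columns outside the schema receive arbitrary values. □

**LEMMA 2.** *(a) For $t\ge0$, the cheapest cover has total $Q_{\max}=\max_{\mu\in\mathcal T}\mu(t)$. (b) An additive function that is nonnegative on $\Omega$ can be written there with nonnegative coefficients.*

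PROOF. Completing a feasible $x$ in (2) cannot decrease $x(t)$, which proves (a).

For (b), apply (a) to the additive function $g$. We obtain a cover $c\ge g$ with $\mu(c-g)=0$ for all $\mu\in\mathcal T$. Every $a\in\Omega$ has positive multiplicity in some such table, by Lemma 1 applied to a small mass at $a$. Thus $c=g$ on $\Omega$. □

### 3.2 Reduction to a Coin

Let $t$ have arbitrary signs. Let $\mu_{\min},\mu_{\max}\in\mathcal T$ attain the extreme answers $Q_{\min},Q_{\max}$. Put $D=Q_{\max}-Q_{\min}$. We assume $D>0$, since otherwise the answer is known.

Duality gives additive functions $L\le t\le U$ on $\Omega$ with $|L|=Q_{\min}$ and $|U|=Q_{\max}$. By Lemma 2(b), $U-L$ defines a mixture. A *flip* draws one tuple $a$ from this mixture and reports heads with probability

$$\frac{t(a)-L(a)}{U(a)-L(a)}.$$

**THEOREM 1.** *On every table, a flip is heads with probability $\theta=(Q-Q_{\min})/D$. For every adaptive algorithm $\mathcal A$ in the sampling model, there is an algorithm $\mathcal B$ that uses only flips and has the following property. On every $\mu\in\mathcal T$, the joint law of the output and cost of $\mathcal B$ equals that of $\mathcal A$ on a table in $\mathcal T$ with the same answer as $\mu$.*

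PROOF. The probability of heads is $\mu(t-L)/D=\theta$.

The table $\mu_\theta=(1-\theta)\mu_{\min}+\theta\mu_{\max}$ belongs to $\mathcal T$ and has answer $Q$. Algorithm $\mathcal B$ runs $\mathcal A$ and makes one flip whenever $\mathcal A$ requests a stratum $s$. On heads it generates a tuple from stratum $s$ of the known table $\mu_{\max}$, and on tails from that of $\mu_{\min}$. Both tables give $s$ the same mass, so this is exactly an independent draw from stratum $s$ of $\mu_\theta$. □

Thus any guarantee on error, confidence or stopping time that depends only on the true answer can be met without exploration, if it can be met at all.

**COROLLARY 1.** *With budget $b$, the minimax mean squared error over all adaptive algorithms is exactly*

$$\frac{(Q_{\max}-Q_{\min})^2}{4(\sqrt b+1)^2}.$$

*Among algorithms unbiased on $\mathcal T$, the least worst-case variance over tables with answer $Q$ is $(Q-Q_{\min})(Q_{\max}-Q)/b$. One estimator attains this for all $Q$.*

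PROOF. By Theorem 1, both problems are problems about $b$ flips. The minimax squared error for a binomial proportion is $1/(4(\sqrt b+1)^2)$ [12]. The fraction of heads is its uniformly minimum-variance unbiased estimator, with variance $\theta(1-\theta)/b$. Multiply by $D^2$. □

### 3.3 Product Queries

The program (2) has a constraint for every tuple. For products of column functions, including the query in Section 1, it can be solved by sorting the column histograms.

Take $k$ single columns, $N$ rows, and $t(a)=\prod_i f_i(a_i)$ with $f_i\ge0$. Let $F_i(r)$ be the $r$th largest value of $f_i$ among the rows, with $F_i(N+1)=0$. Define

$$d_i(r)=\big(F_i(r)-F_i(r+1)\big)\prod_{j<i}F_j(r+1)\prod_{j>i}F_j(r).$$

**LEMMA 3.** *Give a value of rank $r$ in column $i$ the coefficient $\sum_{r'\ge r}d_i(r')$. This is a cheapest cover, and its total is $\sum_r\prod_iF_i(r)$.*

PROOF. Tied ranks receive equal coefficients. For a tuple with ranks $r_1,\dots,r_k$,

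$$t(a)=\sum_{r'_1\ge r_1,\dots,r'_k\ge r_k}\ \prod_i\big(F_i(r'_i)-F_i(r'_i+1)\big).$$

Group the terms by the first index $i$ at which $r'_i$ is smallest, and by the value of $r'_i$. Each group sums to at most $d_i(r'_i)$, so we have a cover.

Put $\tau_r=\prod_iF_i(r)$. Then $\sum_i d_i(r)=\tau_r-\tau_{r+1}$, and the total is $\sum_r r(\tau_r-\tau_{r+1})=\sum_r\tau_r$. This is the answer on the table that aligns equal ranks, so no cover is cheaper. □

**EXAMPLE 1.** *Consider `SUM(price) WHERE country = 'USA'` on $10^7$ rows, of which $10^4$ are from the USA. Ten rows have price 1000 and the others have price 1. A cover using either column alone has total at least $10^7$. Lemma 3 gives $\mathbf 1[\mathrm{USA}]+999\cdot\mathbf 1[\mathrm{price}=1000]$, with total 19,990. It divides the budget almost equally between two strata.*

Lemma 1 of [1] assigns the whole budget to one sampler because it averages separate estimates. Our estimators weight each tuple by the entire mixture.

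## 4 INSTANCE OPTIMALITY

### 4.1 Sampling Model

For $t\ge0$, take a cheapest cover $c$. Draw from its mixture and report heads with probability $t(a)/c(a)$. Following [7], stop at the $r$th head, where $r=\lceil40/\varepsilon^2\rceil$. If this takes $X$ draws, output $rQ_{\max}/X$.

**THEOREM 2.** *This algorithm is correct. On every table its expected cost is*

$$r\,Q_{\max}/Q=O\big(\mathrm{OPT}/\varepsilon+1/\varepsilon^2\big),$$

*with an absolute implied constant.*

PROOF. The bias is $\theta=Q/Q_{\max}$, so $X$ has mean $r/\theta$ and variance at most $r/\theta^2$. By Chebyshev's inequality, $|X\theta/r-1|\le\varepsilon/2$ with probability at least $0.9$. The output is then accurate.

Suppose $Q_{\max}\ge(1+5\varepsilon)Q$, and put $\delta=5\varepsilon Q/(Q_{\max}-Q)$. The table $(1-\delta)\mu+\delta\mu_{\max}$ has answer $(1+5\varepsilon)Q$. Each draw from it can be coupled with a draw from $\mu$ so that they differ with probability at most $\delta$. By (1), $\delta\cdot\mathrm{OPT}\ge0.8$. Whether or not the supposition holds, we obtain $Q_{\max}/Q\le4+7\varepsilon\,\mathrm{OPT}$. □

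### 4.2 Probe Model

In a finite table, an algorithm can read a heavy row outright, so its weight should be capped. For $\Delta>0$ put $w_\Delta=\min(1,t/\Delta)$, and put $w_0=\mathbf 1[t>0]$. Let $\rho(\Delta)$ be the total of a cheapest cover of $w_\Delta$.

The function $\rho$ is nonincreasing and satisfies

$$\rho(\Delta/y)\le y\,\rho(\Delta)\qquad(y\ge1). \tag{3}$$

It is therefore continuous on $(0,\infty)$. It equals $\rho(0)$ near zero and tends to zero at infinity. Let $J\ge0$ be the least integer with $\rho(0)\le2^J$. For $0\le j<J$ choose $\Delta_j$ with $\rho(\Delta_j)=2^j$, and set $\Delta_J=0$.

**Algorithm 1: Capped cover sampling.** Put $\lambda=200/\varepsilon$. For $j=0,\dots,J$, using fresh randomness:

1. Let $c$ be a cheapest cover of $w_{\Delta_j}$.
2. In each list $s$, probe $\mathrm{Poisson}(\lambda c_sn_s)$ independent uniform positions.
3. Let $Y_j$ be the sum of $t(a)/(1-e^{-\lambda c(a)})$ over the distinct rows read in this round.
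4. If $\varepsilon Y_j\ge\Delta_j$, return $Y_j$.

The allocation schedule is fixed in advance. The data determine only where it stops.

**LEMMA 4.** *Algorithm 1 is correct, and its expected cost is $O\big((1+\rho(\varepsilon Q))/\varepsilon\big)$.*

**LEMMA 5.** *On every instance, $\rho(\varepsilon Q)\le150k\cdot\mathrm{OPT}+10^4k/\varepsilon$.*

The proofs are in Appendices A and B. For Lemma 5, we draw a few tuples from the dual solution and plant them at random list positions. Each displaces at most $k$ rows, and Lemma 1 restores the counts using only the displaced rows. The two lemmas give the following result.

**THEOREM 3.** *On every instance, Algorithm 1 has expected cost $O\big((k/\varepsilon)\,\mathrm{OPT}+k/\varepsilon^2\big)$.*

The query need not be monotone, and the answer may be zero.

## 5 LIMITS OF SAMPLER COMBINATION

### 5.1 The Ratios Are Optimal

Exploration can help on particular tables, but it cannot improve the order of either ratio.

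**THEOREM 4.** *For the schema of $k$ single columns, every optimality ratio in the probe model is $\Omega(k/\varepsilon)$. In the sampling model, every ratio is $\Omega(1/\varepsilon)$, already for $k=1$. Both bounds hold for COUNT queries.*

Appendix C constructs tables in which creating one more qualifying row requires altering $\Omega(k)$ rows. Such a table is cheap to verify, while estimating its answer from scratch is as hard as estimating the bias of a coin.

### 5.2 Acyclicity Is Necessary

**THEOREM 5.** *For every cyclic schema and every $m\ge1$, there are counts and a nonnegative query, with $Q\in[1,4]$ throughout $\mathcal T$, such that the following holds in both models. Every correct algorithm has expected cost at least $0.06m$ on some instance with $\mathrm{OPT}=O(1/\varepsilon)$.*

In the construction of Appendix D, one of $m$ strata certifies the answer, and the counts do not reveal which one. The coin of Theorem 1 cannot exist there, since it would give a correct algorithm of cost $O(1/\varepsilon^2)$.

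**COROLLARY 2.** *The following properties of a schema are equivalent.*

1. *It is acyclic.*
2. *For all counts and all queries with $D>0$, one draw can generate a coin of bias $(Q-Q_{\min})/D$.*
3. *A finite optimality ratio is attainable in the sampling model.*
4. *A finite optimality ratio is attainable in the probe model.*

## 6 EXTENSION FOR ARBITRARY SAMPLERS AND GROUP BY

Now take any $K$ weight functions $w_i\ge0$. Sampler $i$ returns $a$ with probability $\mu(a)w_i(a)/\mu(w_i)$. Only a recorded normalizer $W_i>0$ is known, and it may be slightly stale.

A GROUP BY query consists of functions $t_1,\dots,t_G\ge0$ with disjoint supports. We assume that each is bounded by some nonnegative combination of the $w_i$. Put $Q_g=\mu(t_g)$.

A table is *admissible* if all $Q_g>0$ and $W_i\le\mu(w_i)\le(1+\varepsilon/4)W_i$ for all $i$. It is *fresh* if moreover $\mu(w_i)=W_i$ for all $i$. In this section, a correct algorithm must make each estimate accurate with probability at least $0.9$ on every admissible table. Define

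$$V(\mu)=\min\Big\{\sum_i c_iW_i:\ c_i\ge0,\ \sum_i c_iw_i\ge\sum_g t_g/Q_g\Big\}.$$

**THEOREM 6.** *On every fresh table, $V\le7\varepsilon\,\mathrm{OPT}+20G$. For $G=1$, a fixed mixture gives a correct algorithm of expected cost $O(V/\varepsilon^2)$. For general $G$, there is a correct adaptive algorithm of expected cost*

$$O\big(V\log(K+1)\,(\varepsilon^{-2}+\log(G+1))\big).$$

The proof is in Appendix E. For a single aggregate, a fixed mixture thus has ratio $O(1/\varepsilon)$ on fresh tables, whatever the samplers are. The obstruction in Theorem 5 depends on competitors that trust the counts exactly.

**EXAMPLE 2.** *Take $G\ge4$ groups of unit mass, each with its own sampler, and count the tuples that pass an opaque predicate. A fixed mixture gives some group weight at most $1/G$. Let the predicate hold on a fraction $1/G$ of that group and on all of every other group. Then $V<2G$. Raising the fraction to $4/G$ changes a draw with probability at most $3/G^2$, so by (1) the mixture needs $\Omega(G^2)$ draws. Exploration is therefore necessary for GROUP BY.*

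## 7 RELATED WORK

**Combining Samplers.** SamComb [1] and the bandit method of Neufeld et al. [19] compete with the best single estimator. Weighting by the mixture density is due to Veach and Guibas [21]. Owen and Zhou [20] add control variates, and He and Owen [11] optimize the mixture for a given integrand. Our accept-or-reject step is in the style of Karp, Luby and Madras [14]. Yu and Zhao [23] optimize index-assisted stratification. Our benchmark differs from these in including all adaptive algorithms at finite budgets.

**Duality and Minimax Estimation.** The functions $L$ and $U$ are dual solutions of a marginal problem [15]. The value in Lemma 3 is a classical rearrangement bound [17], related to the degree sequence bound [8]. Reduction to a hardest one-dimensional family appears in Donoho and Liu [9]. Juditsky and Nemirovski [13] obtain near-minimax estimators in convex models. Theorem 1 is exact and also optimizes over adaptive sampling. The consistency theory of acyclic schemas comes from [4, 5, 22], and Appendix D uses a parity pattern similar to that of [4].

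**Instance Optimality.** Fagin, Lotem and Naor [10] proved instance optimality for top-$k$ queries over per-column lists. Theorem 3 is a counterpart for approximate sums. Dagum et al. [7] and Narayanan et al. [18] give instance-optimal estimators for a single sampling source. Our Theorem 4 builds on the guess-and-verify argument in [18, Claim 1.8], and planting a random local change is familiar from randomized certificate complexity [2]. For joins, Abo Khamis et al. [3] use a certificate benchmark, and Kim et al. [16] achieve a cost equal, up to logarithms, to a worst-case size bound divided by the answer. We know of no earlier exact minimax theorem, optimal ratio or acyclicity dichotomy for sampler combination.

## 8 CONCLUSION

For one aggregate over an acyclic schema, the query and the counts determine an optimal way to combine samplers. Exploration improves neither the minimax risk nor the order of the optimality ratio. For cyclic schemas with exact counts, instance optimality is impossible. It remains open whether the logarithms for GROUP BY are necessary, and which further query classes admit efficiently computable optimal covers.

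## APPENDIX

## A PROOF OF LEMMA 4

Round $j$ costs at most $\lambda2^j$ in expectation. If $Q=0$, every $Y_j$ is zero. The algorithm then returns zero in round $J$, at cost $O(\lambda(1+\rho(0)))$. Assume from now on that $Q>0$.

**Variance.** Within a round, rows are read independently, a row with tuple $a$ having probability $1-e^{-\lambda c(a)}$. Thus $Y_j$ is unbiased, with variance $\sum t(a)^2/(e^{\lambda c(a)}-1)$, summed over rows with $t(a)>0$.

Use $e^y-1\ge y$ for rows with $t(a)\le\Delta_j$, and $e^y-1\ge y^2/2$ for the others. With $T_j=\Delta_j/\varepsilon$,

$$\operatorname{var}Y_j\le\frac{Q\Delta_j}{\lambda}+\frac{2Q^2}{\lambda^2}\le\frac{\varepsilon^2}{200}\,Q(T_j+Q).$$

By (3), $T_{j+1}\le T_j/2$.

**Correctness.** If $T_j\ge2Q$, Chebyshev's inequality gives $\Pr[Y_j\ge T_j]\le6\varepsilon^2Q/(200T_j)$. These probabilities sum to at most $6\varepsilon^2/200$.

If $T_j<2Q$, then $Y_j$ is inaccurate with probability at most $3/200$. Let $j^*$ be the first round with $T_j\le Q/2$. An accurate estimate stops the algorithm in any round $j\ge j^*$. At most three rounds $j\le j^*$ have $T_j<2Q$. The failure probability is therefore at most $(6\varepsilon^2+9)/200<0.1$.

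**Cost.** Round $j^*+i$ is reached with probability at most $(3/200)^i$, so the expected cost is $O(\lambda2^{j^*})$. If $j^*\ge1$, then $\Delta_{j^*-1}>\varepsilon Q/2$, and hence

$$2^{j^*-1}\le\rho(\varepsilon Q/2)\le2\rho(\varepsilon Q).\qquad\square$$

## B PROOF OF LEMMA 5

Fix an instance $I$, and write $w=w_{\varepsilon Q}$ and $\rho=\rho(\varepsilon Q)$. We may assume $\rho\ge10^4k/\varepsilon$. By (2), there is $x\ge0$ on $\Omega$ with $x(s)\le n_s$ for all $s$ and $x(w)=\rho$. Put $\delta=100/\rho$, so that $k\delta\le\varepsilon/100$.

**Planting.** Independently for each tuple $a$, create $\mathrm{Poisson}(\delta x(a))$ *candidates* of weight $w(a)$. Each candidate chooses an independent uniform position in each of its $k$ lists. The number of candidates choosing a given position of list $s$ is Poisson with mean $\delta x(s)/n_s\le\delta$.

Let $R$ be the set of rows of $I$ that occupy a chosen position. Each row lies in $R$ with probability at most $k\delta$. Call a candidate *isolated* if it shares no position with another. We bound three bad events.

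- The total weight has mean 100 and variance at most 100. It is below 50 with probability at most $0.04$.
- By the Mecke formula for Poisson processes, the expected weight of non-isolated candidates is at most $100k\delta$. It exceeds 25 with probability at most $0.02$.
- The rows of $R$ contribute at most $k\delta Q$ to the answer in expectation. They contribute more than $\varepsilon Q$ with probability at most $0.01$.

With probability at least $0.93$ none of these occurs, and we call the outcome good.

**Repair.** Let $\nu$ be the table of isolated candidates. Within a stratum they have chosen distinct positions, all occupied by rows of $R$. Hence $\nu(s)\le R(s)$ for every $s$.

Apply Lemma 1 with the counts of $R$. It gives an integral table $\nu+\nu'$ with exactly those counts. Replace $R$ by this table, reusing the identifiers and filling the vacated list positions. The new instance $I'$ has the same counts as $I$ and agrees with it at every other position.

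For a good outcome, $\nu(w)\ge25$. Since $t\ge\varepsilon Qw$, the new answer is positive and at least $Q-\varepsilon Q+25\varepsilon Q$.

**Detection.** Run a correct algorithm on $I$ and $I'$ with the same random bits, chosen independently of the candidates. The runs can differ only if the run on $I$ reads a row of $R$. If its expected cost on $I$ is $C$, this has probability at most $k\delta C$. By (1), $k\delta C\ge0.8\cdot0.93$, which gives $\rho\le150kC$. □

## C PROOF OF THEOREM 4

Fix $0<p\le1/(10k^3)$ and let $N\to\infty$. Each of the $k$ columns contains every value in $[N]$ once. Arrange $2h$ of them in pairs $(A_i,B_i)$, where $h=\lfloor k/2\rfloor$. Add a Boolean column $Z$ outside the schema. The query counts the rows with $Z=1$ and $A_i=B_i$ for all $i$.

**Random instances.** An instance with parameter $m$ has $m$ *special* rows with $Z=1$ and $N-m$ *ordinary* rows with $Z=0$. Independently for each pair, choose a uniform $m$-subset of $[N]$. Assign it to the special rows by one uniform bijection, used for both columns. Assign its complement to the ordinary rows by two independent uniform bijections. Identifiers and any unpaired column are assigned uniformly. The answer is $m$.

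We use $m_0=\lfloor pN\rfloor$ and $m_1=\lceil(1+5\varepsilon)pN\rceil$.

For each $i$, draw an arc from an ordinary row $u$ to the row $v$ with $A_i(v)=B_i(u)$. These arcs form $h$ independent uniform permutations of at least $N/2$ rows. Put $\gamma=1/(50k^2)$. Call an instance *sparse* if every set of $r\le\gamma N$ ordinary rows spans at most $2r$ arcs. The probability that this fails is at most

$$\sum_{1\le r\le\gamma N}\binom Nr\binom{kr}{2r}\Big(\frac{2r}N\Big)^{2r}\le\sum_{1\le r\le\gamma N}\Big(\frac{e^3k^2r}{N}\Big)^r=o(1).$$

**Sparse instances are cheap to verify.** Fix a sparse instance $I$ with answer $m=m_0$. In another instance $I'$, call a row of $I$ *changed* if probing its value in the first column returns a different tuple. Suppose $r_1$ special and $r_0$ ordinary rows are changed.

Since the counts agree, the replacement rows use exactly the values of the changed rows in each of the $k$ columns. If $j$ replacements qualify, the answer changes by $d=j-r_1$. Thus $-r_1\le d\le r_0$.

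For each pair, at least $j$ values occur among the changed rows in both columns. At most $r_1$ of these belong to special rows. The changed ordinary rows therefore span at least $hd$ arcs. For $d>0$, sparsity and $\max(1,h/2)\ge k/5$ give

$$r_0\ge\min(\gamma N,\ kd/5).$$

If $m$ is inaccurate for $I'$, then $|d|>\varepsilon m/2$. By our choice of $p$, either $r_1>\varepsilon m/2$ or $r_0\ge k\varepsilon m/10$.

Now check $O(1/\varepsilon)$ random special rows and $O(1/(k\varepsilon p))$ random ordinary rows of $I$. Return $m$ if none is changed, and otherwise read the whole table. This algorithm is correct, so

$$\mathrm{OPT}(I)=O\big(1/(k\varepsilon p)\big).$$

**Estimation is expensive.** Put $q=\lfloor1/(100\varepsilon^2p)\rfloor$. The first $q$ probes of a random instance can be simulated from coins of bias $m/N$ as follows.

- If the probed value has been seen in that column, repeat its row.
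- If it has been seen only in the partner column, return a new ordinary row.
- Otherwise flip a coin, and return a new special row on heads and a new ordinary row on tails.

The identifier and remaining entries of a new row are uniform among unseen values. Paired entries are equal in a special row and distinct in an ordinary row.

Given a true transcript, the instance is uniform among its completions. An unseen value is therefore special with probability $m/N+O(q/N)$. The other entries of a new row create an unrequested coincidence with probability $O(kq/(pN))$, and otherwise have the simulated law by symmetry. The total variation error of the simulation is thus $o(1)$.

Coins of bias $(1+5\varepsilon)p$ and $p$ have Kullback–Leibler divergence at most $25\varepsilon^2p/(1-p)\le28\varepsilon^2p$. By Pinsker's inequality, the $q$-step transcripts for $m_0$ and $m_1$ are within total variation $0.38+o(1)$.

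Under $m_1$, a correct algorithm outputs a value accurate for $m_0$ with probability at most $0.1$. Under $m_0$, it therefore does so within $q$ probes with probability at most $0.48+o(1)$. So it exceeds $q$ probes with probability at least $0.42-o(1)$. Some sparse instance consequently has expected cost $\Omega(1/(\varepsilon^2p))$. Letting $p\to0$ removes any additive constant and gives the ratio $\Omega(k/\varepsilon)$.

**Sampling model.** Take $k=1$. Every stratum has one row, so the same lower bound on cost applies. Any table in $\mathcal T$ whose answer differs from $m$ by more than $\varepsilon m/2$ disagrees with $I$ about $Z$ on mass exceeding $\varepsilon m/2$. This is detected with probability $0.95$ by $O(1/(\varepsilon p))$ draws from uniformly random strata. On detection, run the algorithm of Theorem 2 with $r$ doubled, and otherwise return $m$. Hence $\mathrm{OPT}=O(1/(\varepsilon p))$, and the ratio is $\Omega(1/\varepsilon)$. □

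## D PROOF OF THEOREM 5

**Reduction.** We use the following fact [4, Theorem 2 and Lemma 3]. A cyclic schema has a set $W$ of $d$ columns such that the maximal sets among the $E_i\cap W$ are either all $(d-1)$-subsets of $W$, with $d\ge3$, or the edges of a cycle on $W$, with $d\ge4$.

Make the columns outside $W$ constant. In the cycle case, make $d-2$ consecutive columns copies of one another. The counts enforce this, so we are in the first case with $d=3$.

Every other stratum is a disjoint union of strata of one $(d-1)$-subset. Its sampler is a known mixture of theirs, and we let its list be the concatenation of theirs. It therefore suffices to consider the $(d-1)$-subsets.

**Construction.** The *core tuples* are $(b,j)$ with $b\in\{0,1\}^{d-1}$ and $j\in\{0,\dots,m\}$. For a probability vector $x=(x_0,\dots,x_m)$, give $(b,j)$ multiplicity $x_j$ if $b$ has even parity, and $1-x_j$ otherwise. A stratum omitting a bit has core mass 1. A stratum omitting $j$ has core mass 1 or $m$. These masses do not depend on $x$.

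Call a stratum *padded* if it contains a core tuple with $j=0$. For each padded stratum, add $P=10m^2$ copies of a tuple that belongs to it and has a new, private value in the omitted column. Call the resulting table $\mu_x$.

These are the only tables with these counts. Suppose a tuple of $\Omega$ contains a private value. Every projection that retains this value must be the projection of the corresponding padding tuple. There are at least two such projections, so the tuple is that padding tuple. The counts then force every padding multiplicity to be $P$. On the core, adjacent bit vectors must have multiplicities summing to 1. Connectivity of the cube gives the stated form, and the remaining counts give $\sum_jx_j=1$.

Set $t(\mathbf 0,0)=4$ and $t(\mathbf 0,j)=1$ for $j\ge1$, with $t=0$ elsewhere. Then $Q=1+3x_0$. Let $I_j$ be the integral table with $x_j=1$.

**Each $I_j$ with $j\ge1$ is easy.** Consider the stratum that contains $(\mathbf 0,j)$ and omits the first bit. It has count 1 and returns $(\mathbf 0,j)$ with probability $x_j$. In the probe model, one probe certifies that $Q=1$.

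In the sampling model, draw from it $\lceil10/\varepsilon\rceil$ times and return 1 if every draw is $(\mathbf 0,j)$. If 1 is inaccurate, then $x_j<1-\varepsilon/3$, and the test passes with probability below $0.05$. In either model, a failed test is followed by an algorithm of confidence $0.95$.

**Some $I_j$ is hard.** In the probe model, order each padded list uniformly at random. Use the same padding identifiers and positions in all instances. Reserve a block of identifiers for each core value of the last coordinate, assigned in a fixed order.

In both models, the runs on $I_0$ and $I_j$ can be coupled to agree until one of two events occurs: a padded stratum returns a core row, or a stratum with last coordinate $j$ is accessed.

Consider the first $q=\lfloor m/10\rfloor$ steps on $I_0$. The first event has probability at most $qm/(P-q)<0.1$. For some $j\ge1$, the second has probability at most $q/m\le0.1$.

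On $I_0$ the answer is 4, so the output is accurate for 1 with probability at most $0.1$. On $I_j$, the algorithm therefore stops accurately within $q$ steps with probability at most $0.3$. It takes more than $q$ steps with probability at least $0.6$. For some fixed list order, its expected cost is at least $0.06m$. □

## E PROOF OF THEOREM 6

**Lower bound.** By duality, there is $x\ge0$ with $x(w_i)\le W_i$ for all $i$ and $\sum_gu_g=V$, where $u_g=x(t_g)/Q_g$. Let $x_g$ be the restriction of $x$ to the support of $t_g$. Let $N_i$ be the expected number of draws that a correct algorithm takes from sampler $i$ on the fresh table $\mu$.

If $u_g\ge20$, the table $\mu+(5\varepsilon/u_g)x_g$ is admissible and has $g$th answer $(1+5\varepsilon)Q_g$. A draw from sampler $i$ changes with probability at most $5\varepsilon x_g(w_i)/(u_gW_i)$. By (1),

$$\sum_iN_i\,x_g(w_i)/W_i\ge0.16\,u_g/\varepsilon.$$

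Summing over these groups gives $\sum_iN_i\ge0.16(V-20G)/\varepsilon$.

**One aggregate.** Use the algorithm of Theorem 2 with the cheapest combination $\sum_i c_iw_i\ge t_1$, choosing sampler $i$ in proportion to $c_iW_i$. Its total replaces $Q_{\max}$. The bias lies between $1/((1+\varepsilon/4)V)$ and $1/V$. Increasing $r$ by a constant factor absorbs this discrepancy.

**Many groups.** We use online fractional covering [6]. Given linear covering constraints with nonnegative coefficients, arriving one at a time, a deterministic algorithm maintains a nondecreasing feasible vector in $\mathbb R_+^K$. Its cost is $O(\log(K+1))$ times the optimum for the constraints seen. Here the cost is $\sum_ic_iW_i$, and we write $c(a)=\sum_ic_iw_i(a)$.

Put $\lambda=C(\varepsilon^{-2}+\log(G+1))$ for a large constant $C$. Give each sampler a unit-rate Poisson stream whose points carry independent draws and uniform marks in $[0,1]$. Stream $i$ is always read up to time $\lambda c_iW_i$.

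Process the groups in order. For group $g$, start with $z$ equal to the reciprocal of the cheapest cost of covering $t_g$, and repeat the following steps.

1. Submit the constraints $c\ge zt_g$ and extend the streams.
2. Among all points read so far, let $X$ count those in group $g$ whose mark is at most $zt_g(a)/c(a)$.
3. If $X\ge\lambda$, report $X/(\lambda z)$. Otherwise double $z$.

Points in different groups form independent Poisson processes. Condition on those of earlier groups, which fixes the vector $c$ used at every level of group $g$. With $y=zQ_g$, the count $X$ is then Poisson with mean in $[\lambda y/(1+\varepsilon/4),\lambda y]$. Initially $y\le1+\varepsilon/4$.

At a level with $y\le1/2$, Chebyshev's inequality bounds the stopping probability by $4y/\lambda$. These bounds sum to at most $4/\lambda$. There are at most three levels with $1/2<y\le4$, and each is inaccurate with probability at most $8/(\lambda\varepsilon^2)$. An accurate estimate at the level with $2<y\le4$ stops the loop. The algorithm is therefore correct.

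For $y\ge4$, the Chernoff bound gives $\Pr[X<\lambda]\le e^{-\lambda y/9}$. Let $y^*$ be the largest final value of $y$ over all groups. For $y\ge4$,

$$\Pr[y^*>2y]\le Ge^{-\lambda y/9}\le e^{-y},$$

so $\mathbb E\,y^*=O(1)$. An optimal solution for $V$, scaled by $y^*$, satisfies all submitted constraints. Thus $\mathbb E\sum_ic_iW_i=O(V\log(K+1))$.

Each extension of a stream is chosen before its points are seen. The expected number of draws is therefore $\lambda\,\mathbb E\sum_ic_iW_i$, which is the stated bound. □
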